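# A SHORT PROOF OF WEAK CONVERGENCE FOR THE UNIFIED ITERATIVE SCHEME GENERATING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo proved a weak convergence theorem in Hilbert spaces for iterations that combine Mann–Ishikawa-type terms with Cesàro means. It concerns two quasi-nonexpansive mappings with a common fixed point, one $M$-demiclosed and the other mean-demiclosed. We give a self-contained proof, valid for every $M$, which consists of two expansions of a squared norm. The first shows that all terms of the iteration approach the next iterate. The second shows at once that the metric projections of the iterates converge, that the iterates converge weakly, and that the two limits agree. Kondo's two asymptotic conditions on the auxiliary sequences are replaced by one weaker condition, and his other assumptions are kept.

*2020 Mathematics Subject Classification.* 47H09, 47J26.

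*Key words and phrases.* Iterative scheme generating method, common fixed point, Cesàro mean, Fejér monotone sequence, metric projection.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $C\subset H$ be nonempty, closed, and convex. For a mapping $T:C\to C$, we write
$$F(T)=\{x\in C: Tx=x\}.$$

Fixed points are classically approximated by the iterations of Mann [16] and Ishikawa [9], or by Cesàro means as in Baillon [2]. Kondo's *iterative scheme generating method* treats many such procedures together by leaving some auxiliary sequences unspecified. He developed it for Cesàro means in [13] and for Mann–Ishikawa-type terms in [14]. The main theorem of [15] joins the two versions. Its terminology is explained in Section 3.

**Theorem 1.1** ([15, Theorems 4.1–4.3]). *Let $M\in\mathbb N=\{1,2,\dots\}$. Suppose that $S,T:C\to C$ are quasi-nonexpansive, $S$ is $M$-demiclosed, $T$ is mean-demiclosed, and $F\equiv F(S)\cap F(T)\ne\emptyset$. Take weights $a_n,b_n^{(1)},\dots,b_n^{(M)},c_n\in[0,1]$ with*
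$$a_n+\sum_{m=1}^M b_n^{(m)}+c_n=1,\qquad \liminf_{n\to\infty}a_nb_n^{(m)}>0\ \ (1\le m\le M),\qquad \liminf_{n\to\infty}a_nc_n>0. \tag{1.1}$$
*Let $\{x_n\},\{y_n\},\{z_n\},\{w_n\}$ be sequences in $C$ such that, for all $n\in\mathbb N$ and $q\in F$,*
$$x_{n+1}=a_ny_n+\sum_{m=1}^M b_n^{(m)}S^mz_n+c_n\frac1n\sum_{k=0}^{n-1}T^kw_n, \tag{1.2}$$
$$\max\{\|y_n-q\|,\ \|z_n-q\|,\ \|w_n-q\|\}\le\|x_n-q\|. \tag{1.3}$$
*Assume also that*
$$x_n-y_n\to0\quad\text{and}\quad x_n-z_n\to0. \tag{1.4}$$
*Then the metric projections $P_Fx_n$ converge strongly to some $\hat x\in F$, and $\{x_n\}$ converges weakly to $\hat x$.*

In [15], the cases $M=1$ and $M=2$ are proved separately, and the details for general $M$ are omitted. The statement for general $M$ printed there does not repeat the hypothesis that $T$ is quasi-nonexpansive, which appears in the first two cases. We have restored it, because the statement is false without it (Example 5.3).

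The proof in [15] uses three lemmas: an identity for pairwise distances in a convex combination, the variational inequality for $P_F$, and the theorem of Takahashi and Toyoda [18] on the convergence of $\{P_Fx_n\}$. Its last part can be shortened by quoting the theory of Fejér monotone sequences; see [4, Chapter 5] and [5, Fact 2.1]. This is the shortest route we know in the literature, but it moves the work into the quoted results. These are the weak convergence criterion of Opial [17] and Browder [6], the convergence of the projections, and the identification of their limit.

The proof below needs none of these results. It rests on two observations.

1. If the terms of (1.2) are compared with their average $x_{n+1}$, one inequality gives both the monotonicity of $\|x_n-q\|$ and all the required asymptotic relations, for every $M$.
2. Every weak cluster point $v\in F$ of $\{x_n\}$ satisfies
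$$\|P_Fx_n-v\|^2\le\|x_n-v\|^2-\lim_{k\to\infty}\|x_k-v\|^2 .$$
Hence $v=\lim_nP_Fx_n$. No Cauchy estimate, variational inequality, or comparison of two cluster points is needed.

The proof also shows that (1.4) may be weakened to $y_n-z_n\to0$.

The ingredients are classical. The first observation uses the variance, or parallel-axis, identity; for a related estimate on averages of operators, see [7, Fact 2.7]. The second uses the expansion behind Opial's property [17]. Its closest antecedent is the fact that the projections of a Fejér monotone sequence converge to its asymptotic center in the sense of Edelstein [8]; see [1, Fact 3.3]. We apply that mechanism directly at a weak cluster point, so that no asymptotic center has to be constructed. The resulting fact about Fejér monotone sequences is known [5, Fact 2.1(vii)]. Our contribution is the shorter argument and the weaker hypothesis.

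Sections 2 and 3 fix the notation and the classes of mappings. Section 4 contains the proof. Section 5 gives an application and three examples concerning the hypotheses, and Section 6 concludes.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A *weak cluster point* of a sequence is the weak limit of one of its subsequences. We take two basic facts about Hilbert spaces for granted.

- A bounded sequence has a weak cluster point. Consequently, if it has only one, it converges weakly to that point.
- If $F\subset H$ is nonempty, closed, and convex, then each $x\in H$ has a unique nearest point $P_Fx$ in $F$. The mapping $P_F$ is the *metric projection*.

## 3. NONLINEAR MAPPINGS

We use the definitions of [15]; the last two go back to [12] and [11], respectively. A mapping $T:C\to C$ is

- *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(T)$;
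- *$M$-demiclosed* if $v\in F(T)$ whenever a sequence $\{z_n\}$ in $C$ satisfies $z_n\rightharpoonup v$ and $z_n-T^mz_n\to0$ for $m=1,\dots,M$ (for $M=1$, simply *demiclosed*);
- *mean-demiclosed* if, for every bounded sequence $\{w_n\}$ in $C$, all weak cluster points of $\big\{\frac1n\sum_{k=0}^{n-1}T^kw_n\big\}$ belong to $F(T)$.

The projection $P_F$ in Theorem 1.1 is well defined because the fixed point set of a quasi-nonexpansive mapping is closed and convex [10]. For completeness, we recall the reason (compare [3]):
$$F(T)=\bigcap_{x\in C}\{q\in C:\|Tx-q\|\le\|x-q\|\}.$$
The inclusion $\subset$ is the definition, and $\supset$ follows by taking $x=q$. Each set on the right is closed and convex, since its defining inequality is equivalent to $2\langle x-Tx,q\rangle\le\|x\|^2-\|Tx\|^2$.

## 4. MAIN RESULT

Since (1.4) implies $y_n-z_n\to0$, the next theorem contains Theorem 1.1.

**Theorem 4.1.** *Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $M\in\mathbb N$. Suppose that $S,T:C\to C$ are quasi-nonexpansive, $S$ is $M$-demiclosed, $T$ is mean-demiclosed, and $F\equiv F(S)\cap F(T)\ne\emptyset$. Let $a_n,b_n^{(m)},c_n\in[0,1]$ satisfy (1.1). Let $\{x_n\},\{y_n\},\{z_n\},\{w_n\}$ be sequences in $C$ that satisfy (1.2) and (1.3) for all $n\in\mathbb N$ and $q\in F$, and assume that*
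$$y_n-z_n\to0. \tag{4.1}$$
*Then $\{P_Fx_n\}$ converges strongly to some $\hat x\in F$, and $x_n\rightharpoonup\hat x$.*

*Proof.* Put $W_n=\frac1n\sum_{k=0}^{n-1}T^kw_n$ and write (1.2) as $x_{n+1}=\sum_{i=0}^{M+1}t_{n,i}u_{n,i}$, where
$$(u_{n,0},\dots,u_{n,M+1})=(y_n,\ Sz_n,\dots,S^Mz_n,\ W_n)$$
and the $t_{n,i}$ are the corresponding weights. As the weights lie in $[0,1]$, (1.1) gives $\liminf_n t_{n,i}>0$ for each $i$.

Let $q\in F$. The set $\{u\in C:\|u-q\|\le\|x_n-q\|\}$ is convex, is invariant under $S$ and $T$, and contains $y_n,z_n,w_n$. Hence it contains every $u_{n,i}$. Expand $\|u_{n,i}-q\|^2$ about $x_{n+1}$ and average over $i$. The cross terms cancel because $\sum_it_{n,i}(u_{n,i}-x_{n+1})=0$, so
$$\|x_{n+1}-q\|^2+\sum_it_{n,i}\|u_{n,i}-x_{n+1}\|^2=\sum_it_{n,i}\|u_{n,i}-q\|^2\le\|x_n-q\|^2. \tag{4.2}$$
Thus $\{\|x_n-q\|\}$ is nonincreasing, and $\{x_n\}$ and $\{w_n\}$ are bounded. Since $\{\|x_n-q\|\}$ converges, (4.2) also gives $u_{n,i}-x_{n+1}\to0$ for each $i$. By (4.1), $z_n-x_{n+1}\to0$ as well.

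Let $v$ be any weak cluster point of $\{x_n\}$, say $x_{n_j+1}\rightharpoonup v$. By the preceding relations,
$$z_{n_j}\rightharpoonup v,\qquad z_{n_j}-S^mz_{n_j}\to0\ \ (1\le m\le M),\qquad W_{n_j}\rightharpoonup v.$$
The two demiclosedness assumptions yield $v\in F$.

Fix $n$ and put $p_n=P_Fx_n$. For $n_j\ge n$, monotonicity and the choice of $p_n$ as a nearest point give
$$\|x_{n_j+1}-p_n\|\le\|x_n-p_n\|\le\|x_n-v\|.$$
Square, and expand the left side about $v$:
$$\|x_{n_j+1}-v\|^2+2\langle x_{n_j+1}-v,\,v-p_n\rangle+\|v-p_n\|^2\le\|x_n-v\|^2.$$
Letting $j\to\infty$, we obtain
$$\|p_n-v\|^2\le\|x_n-v\|^2-\lim_{k\to\infty}\|x_k-v\|^2. \tag{4.3}$$
The right side tends to $0$ as $n\to\infty$, so $p_n\to v$. The bounded sequence $\{x_n\}$ therefore has exactly one weak cluster point, namely $\hat x=\lim_np_n\in F$. Hence $x_n\rightharpoonup\hat x$. $\square$

## 5. APPLICATION AND EXAMPLES

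Condition (4.1) is automatic when $y_n=z_n$. This gives schemes whose inner parameters need no limiting condition.

**Corollary 5.1.** *Let $C$, $M$, $S$, $T$, and the weights be as in Theorem 4.1, and let $\lambda_n,\mu_n\in[0,1]$ be arbitrary. Starting from $x_1\in C$, define $\{x_n\}$ by (1.2) with*
$$y_n=z_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\qquad w_n=\mu_nx_n+(1-\mu_n)Sx_n.$$
*Then $\{x_n\}$ converges weakly to $\lim_nP_Fx_n\in F$.*

*Proof.* Quasi-nonexpansiveness and the triangle inequality give (1.3), and (4.1) is trivial. $\square$

The first example shows that Theorem 4.1 covers sequences that Theorem 1.1 does not.

**Example 5.1.** Let $H=C=\ell^2$, with standard basis $\{e_k\}_{k\ge1}$. Let $T$ be the identity, and let $S$ be the bounded linear operator with $Se_k=(1-2^{-k})e_k$. Then $F=\{0\}$, both mappings are quasi-nonexpansive, and $T$ is mean-demiclosed. Being weakly continuous, $S$ is demiclosed.

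Take $M=1$, all weights equal to $1/3$, $x_1=e_1$, and $y_n=z_n=w_n=\|x_n\|e_n$. Conditions (1.3) and (4.1) hold, and
$$x_{n+1}=\Big(1-\frac{2^{-n}}3\Big)\|x_n\|e_n.$$
Hence $\|x_n\|\ge1-\frac13\sum_{k\ge1}2^{-k}=\frac23$. For $n\ge2$, the vectors $x_n$ and $y_n$ are orthogonal, so $\|x_n-y_n\|\ge2/3$ and (1.4) fails. $\square$

Condition (4.1) cannot simply be deleted.

**Example 5.2.** Let $H=C=\mathbb R$, $Sx=-x$, and $Tx=x$. Take $M=1$, all weights equal to $1/3$, $x_1=1$, $y_n=w_n=x_n$, and $z_n=-x_n$. Every hypothesis of Theorem 4.1 other than (4.1) holds. However, $x_n=1$ for all $n$, while $F=\{0\}$. $\square$

The last example justifies the hypothesis restored in Theorem 1.1.

**Example 5.3.** Let $H=C=\mathbb R$, let $S$ be the identity, and set
$$Tx=\begin{cases}x^2&\text{if }x<0,\\ 0&\text{if }x\ge0.\end{cases}$$
Then $F=F(T)=\{0\}$ and $T^2=0$. For a bounded sequence $\{w_n\}$ and $n\geq2$, the Cesàro mean equals $(w_n+Tw_n)/n$, which tends to $0$. Thus $T$ is mean-demiclosed.

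For any $M$, take $a_n=c_n=1/3$, $b_n^{(m)}=1/(3M)$, $x_1=27$, $y_n=z_n=x_n$, and $w_n=-x_n$. Every hypothesis of Theorem 1.1 holds, except that $T$ is not quasi-nonexpansive. We have $x_2=9$. If $n\ge2$ and $x_n\ge4n+1$, then
$$x_{n+1}=\frac23x_n+\frac{x_n(x_n-1)}{3n}\ge2x_n\ge4(n+1)+1.$$
By induction, $x_n\to\infty$. $\square$

## 6. CONCLUDING REMARKS

Kondo's theorem for two quasi-nonexpansive mappings follows from the two inequalities (4.2) and (4.3). The first uses only that $x_{n+1}$ is an average of points no farther from each $q\in F$ than $x_n$ is, so the value of $M$ and the form of the Cesàro term play no role in it. The second uses only the monotonicity of these distances, a weak cluster point in $F$, and the definition of a nearest point. The demiclosedness assumptions enter once, to place the weak cluster points in $F$.

## REFERENCES

[1] A. Arakcheev and H. H. Bauschke, *On Opial's lemma*, arXiv:2503.22004.

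[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A–B **280** (1975), 1511–1514.

[3] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[5] H. H. Bauschke, M. N. Dao, and W. M. Moursi, *On Fejér monotone sequences and nonexpansive mappings*, arXiv:1507.05585.

[6] F. E. Browder, *Convergence theorems for sequences of nonlinear operators in Banach spaces*, Math. Z. **100** (1967), 201–225.

[7] A. Cegielski, S. Reich, and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, arXiv:1710.00534.

[8] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc. **78** (1972), 206–208.

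[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44** (1974), 147–150.

[10] S. Itoh and W. Takahashi, *The common fixed point theory of singlevalued mappings and multivalued mappings*, Pacific J. Math. **79** (1978), 493–508.

[11] A. Kondo, *Mean convergence theorems using hybrid methods to find common fixed points of noncommutative nonlinear mappings in Hilbert spaces*, J. Appl. Math. Comput. **68** (2022), 217–248.

[12] A. Kondo, *Strong approximation using hybrid methods to find common fixed points of noncommutative nonlinear mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **23** (2022), 33–58.

[13] A. Kondo, *Ishikawa type mean convergence theorems for finding common fixed points of nonlinear mappings in Hilbert spaces*, Rend. Circ. Mat. Palermo (2) **72** (2023), 1417–1435.

[14] A. Kondo, *Iterative scheme generating method beyond Ishikawa iterative method*, Math. Ann. **391** (2025), 2007–2028.

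[15] A. Kondo, *A unified framework of the iterative scheme generating method for extended Mann–Ishikawa-type and Cesàro mean iterations*, preprint.

[16] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[18] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.
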